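# Lower Bounds for the Sequential Linear Programming Algorithm in $\ell_1-\gamma\ell_2$ Penalized Least Absolute Deviation Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qin and Zhang solve the $\ell_1-\gamma\ell_2$ penalized least absolute deviation model by a sequence of linear programs. They prove finite termination and observe two or three iterations in practice. We study how far this guarantee can be improved. For $n$ observations and $m$ variables, and subproblems with unique solutions, the worst-case number of iterations is $\Theta(n^m)$ for fixed $m\ge2$. It lies between $\binom{n+m}{m}^{1/48}$ and $\binom{n+m}{m}$ whenever $n,m\ge16$. The assumptions of their estimation error bound do not give a polynomial bound either. For one fixed noise law with unbounded density, we construct designs satisfying all of these assumptions on which exact termination takes at least $2^{\lfloor n^{1/9}\rfloor}$ iterations with probability tending to one. Finally, for general rational data with uniquely solvable subproblems, deciding whether the algorithm selects a given variable is PSPACE-complete.

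**Key words:** *penalized least absolute deviation, sequential linear programming, DC algorithm, iteration complexity, PSPACE-completeness*

**Mathematics Subject Classification:** *90C26, 90C60, 62J07, 68Q17*

## 1 Introduction

Least absolute deviation (LAD) regression with a sparsity penalty is a standard tool for high dimensional data with heavy-tailed errors. Consider the linear model

$$y=Ax^*+z,\qquad A\in\mathbb R^{n\times m},$$

where $x^*$ has $\kappa$ nonzero entries. Qin and Zhang [12] combined the LAD estimator of Wang [17] with the $\ell_1-\ell_2$ penalty studied in [18]. After their diagonal weight matrix is absorbed into the variables, the model is

$$\min_x\ F(x)=g(x)-\lambda\gamma\|x\|_2,\qquad g(x)=\|y-Ax\|_1+\lambda\|x\|_1. \tag{1.1}$$

They solve it by a sequential linear programming (SLP) algorithm, which is a special case of the difference of convex functions (DC) algorithm [16]. With $v(x)=x/\|x\|_2$ and $v(0)=0$, the iteration is

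$$x^0=0,\qquad x^{k+1}\in\arg\min_x\ g(x)-\lambda\gamma\langle v(x^k),x\rangle. \tag{1.2}$$

The two main results of [12] are an estimation error bound of order $\sqrt{\kappa\log m/n}$ (Theorem 3.6 there) and finite termination of (1.2) (Theorem 4.4). The termination proof uses the finiteness of a vertex set and states no iteration bound. Remark 4.5 of [12] reports two or three iterations in experiments, and estimates the total cost to be about that of one linear program. We ask whether any polynomial iteration bound holds, either in general or under the assumptions of the error bound.

There is reason to hope for one. For folded concave penalties, local linear approximation terminates after two steps under suitable statistical conditions [3]. The tight sublinear rates known for the general DC algorithm [1, 6] do not count iterations in terms of $n$ and $m$. The NP-hardness of $\ell_1-\ell_2$ minimization [11] concerns global solutions, which (1.2) need not find.

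The closest lower bounds come from polyhedral geometry. Bach, Disser, Huiberts and Mosis [2] construct polytopes whose exponentially many vertices project to equally spaced points of a parabola. They use them against the active-set method, and their quadratic example also slows down iterated linear optimization in the sense of [4]. Our Section 3 uses the same parabola mechanism, together with a folding recursion in the spirit of [8]. However, an $m$-dimensional polytope with $n$ facets has only $O(n^{\lfloor m/2\rfloor})$ vertices. To reach $n^m$ we use alternately tilted hyperplanes, as Rörig, Witte and Ziegler [13] did for shadows of dual zonotopes. Section 5 draws on the theory of symmetric threshold networks [5, 10], and its conclusion parallels that of [14] for the $k$-means method.

Our contributions are the following.

(a) For subproblems with unique solutions, we determine the worst-case number of iterations. The answer is tight up to a constant factor for fixed $m\ge2$, and up to a constant in the exponent for all $n,m\ge16$ (Theorem 3.3).

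(b) We give designs with vanishing coherence, and a fixed i.i.d. noise law with unbounded density, that satisfy every assumption of [12, Theorem 3.6]. With high probability, exact termination needs at least $2^{\lfloor n^{1/9}\rfloor}$ iterations. If one design condition is dropped, the same holds for Gaussian or Cauchy noise and a sufficiently strong signal (Theorem 4.2).

(c) For $\gamma<1$, the first linear program approximates the minimum of (1.1) within the factor $1/(1-\gamma)$. In the worst case, exponentially many further iterations do not improve this factor, even when the run ends at the global minimizer (Corollary 5.2).

(d) For general rational data, even approximating the output of (1.2) is PSPACE-hard (Theorem 5.4).

Section 2 proves the embedding lemma used throughout. Section 3 proves (a), Section 4 proves (b), and Section 5 proves (c) and (d). Section 6 lists what remains open.

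**Notation.** Unless stated otherwise, $\lambda>0$ and $\gamma\in(0,1]$ are arbitrary. We write $[d]=\{1,\dots,d\}$ and $s^\pm=\max\{\pm s,0\}$, and $\mathbf 1$ is an all-ones vector. Lipschitz constants and the distance $\operatorname{dist}$ refer to the $\ell_1$ norm. The *length* of a run is the least $N$ with $x^{N+1}=x^N$. An instance $(A,y)$ is *regular* if every subproblem met in (1.2) has a unique solution. Multiplying $y$ by $M>0$ multiplies all iterates by $M$. Hence our deterministic lower bounds on the length also hold for the stopping test $\|x^k-x^{k-1}\|_2<\epsilon$ of [12], for any fixed $\epsilon$.

## 2 Preliminaries and an Embedding Lemma

We need a quantitative form of the classical fact that a unique solution of a linear program is a sharp minimum; see [9].

**Lemma 2.1.** *Let $\mathcal P\subset\mathbb R^q$ be defined by finitely many inequalities $\langle a_i,w\rangle\le b_i$, and put $\operatorname{viol}(w)=\sum_i(\langle a_i,w\rangle-b_i)^+$. Suppose that a convex piecewise linear function $\phi$ has a unique minimizer $\bar w$ on $\mathcal P$. Then there are $\Gamma>0$ and $\theta\in(0,1]$ such that*

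$$\phi(w)+\Gamma\operatorname{viol}(w)\ge\phi(\bar w)+\theta\|w-\bar w\|_1\qquad(w\in\mathbb R^q). \tag{2.1}$$

*If $\phi$ is affine, and $\nabla\phi$ and the $a_i$ have integer entries of absolute value at most $H\ge1$, one may take $\theta=(qH)^{-q}$ and $\Gamma=2H(qH)^q$.*

*Proof.* Let $V(u)$ be the sum of $\langle a_i,u\rangle^+$ over the constraints active at $\bar w$. By convexity it suffices to prove $\phi'(\bar w;u)+\Gamma V(u)\ge\theta\|u\|_1$. Divide $\mathbb R^q$ into finitely many pointed polyhedral cones on which all three terms are linear. We only have to check one generator $u$ of each extreme ray. If $V(u)=0$, then $u$ is a feasible direction, so $\phi'(\bar w;u)>0$. If $V(u)>0$, a large $\Gamma$ suffices.

In the integer case, use the cones cut out by the hyperplanes $\langle a_i,u\rangle=0$ and $u_j=0$. Cramer's rule gives integer generators with $\|u\|_1\le(qH)^q$. For each of them, either $V(u)=0$ and $\langle\nabla\phi,u\rangle\ge1$, or $V(u)\ge1$ and $\langle\nabla\phi,u\rangle\ge-H(qH)^q$. □

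We call $\theta$ a *modulus* of the minimum. Adding a function with Lipschitz constant below $\theta$ does not change the minimizer.

**Definition 2.2.** A *scheme* consists of:

- an affine space $\mathcal A\subset\mathbb R^q$, given by $r$ equations, on which $\mathbf 1^T\mu$ is constant;
- an affine function $G$ that is nonnegative on the nonempty polytope $\mathcal P=\mathcal A\cap\mathbb R^q_+$;
- an affine map $R:\mathbb R^q\to\mathbb R^p$.

We require every minimizer in the following recursion to be unique:

$$\omega^0=0,\qquad \mu^{k+1}=\arg\min_{\mu\in\mathcal P}\ G(\mu)-2\langle\omega^k,R(\mu)\rangle,\qquad \omega^{k+1}=R(\mu^{k+1}). \tag{2.2}$$

The points $\mu^k$ are vertices of $\mathcal P$, so (2.2) contains finitely many different problems. Fix $\Gamma$ and $\theta$ satisfying (2.1) for all of them, and fix $\Delta\ge\max_{\mathcal P}\|R\|_\infty$. For $\varepsilon>0$ and an integer $D\ge1$, put $\rho=\gamma\varepsilon^4/D$ and

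$$\xi(\mu)=\big(\varepsilon^2(\Delta\mathbf 1+R(\mu)),\ \varepsilon^2(\Delta\mathbf 1-R(\mu)),\ \rho G(\mu),\ \varepsilon^3\mu\big),\qquad x(\mu)=\big(1,\ D^{-1}\xi(\mu)\otimes\mathbf 1_D\big).$$

Thus each entry of $\xi(\mu)$ is spread evenly over a *block* of $D$ coordinates. Set $\mathcal X=x(\mathcal A)$, $\bar x^0=0$ and $\bar x^k=x(\mu^k)$, and write

$$\phi_v(x)=\|x\|_1-\gamma\langle v,x\rangle .$$

**Lemma 2.3.** *Let $Z\ge2$ bound $p,q,\Gamma,1/\theta,\Delta$, the absolute values of the coefficients of $G$ and $R$, and $\|\mu\|_1$ on $\mathcal P$. Let $\varepsilon\le Z^{-C}$, where $C$ is a sufficiently large absolute constant, and put $\delta=\rho\theta/4$. If $k\ge0$ and $\|v-v(\bar x^k)\|_\infty\le\delta$, then*

$$\phi_v(x)\ge\phi_v(\bar x^{k+1})+\delta\|x-\bar x^{k+1}\|_1\qquad(x\in\mathcal X). \tag{2.3}$$

*Proof.* For $\mu\in\mathcal A$ we have

$$\|x(\mu)\|_1\ge\big(1+2p\Delta\varepsilon^2+\varepsilon^3\mathbf 1^T\mu\big)+\rho G(\mu)+2\varepsilon^3\|\mu^-\|_1,$$

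with equality on $\mathcal P$. The term in parentheses is constant, and $2\varepsilon^3\ge\rho\Gamma$. For $k\ge1$,

$$\gamma\langle v(\bar x^k),x(\mu)\rangle=\text{const}+\frac{\rho}{\|\bar x^k\|_2}\Big(2\langle\omega^k,R(\mu)\rangle+\frac{\rho^2}{\varepsilon^4}G(\mu^k)G(\mu)+\varepsilon^2\langle\mu^k,\mu\rangle\Big).$$

Since $1\le\|\bar x^k\|_2\le1+\varepsilon^4Z^{O(1)}$, this has the form

$$\text{const}+\rho\big(2\langle\omega^k,R(\mu)\rangle+\langle\zeta^k,\mu\rangle\big),\qquad\|\zeta^k\|_\infty\le\varepsilon^2Z^{O(1)}\le\theta/2.$$

For $k=0$ the same form holds with $\zeta^0=0$. Hence, for $v=v(\bar x^k)$, inequality (2.1) gives

$$\phi_v(x(\mu))-\phi_v(\bar x^{k+1})\ge\tfrac12\rho\theta\|\mu-\mu^{k+1}\|_1\ge2\delta\|x(\mu)-\bar x^{k+1}\|_1,$$

because $\mu\mapsto x(\mu)$ is 1-Lipschitz. The allowed change in $v$ adds a $\delta$-Lipschitz function. □

**Corollary 2.4.** *Take $D=1$. Every scheme yields a regular instance with $r+2p+2$ rows and $q+2p+2$ columns whose iterates are $\bar x^k$. If $\lambda$, $\gamma$ and the scheme are rational, then the instance, and a common modulus for its subproblems, can be computed in polynomial time.*

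*Proof.* Write $\mathcal X=\{x:Ax=y\}$ using $r+2p+2$ equations. Scale them so that $\|y-Ax\|_1\ge3\lambda\operatorname{dist}(x,\mathcal X)$. For $v=v(\bar x^k)$ the function $\phi_v$ is 2-Lipschitz. Comparing $x$ with a nearest point of $\mathcal X$ and using (2.3), we obtain

$$\|y-Ax\|_1+\lambda\phi_v(x)\ge\lambda\phi_v(\bar x^{k+1})+\lambda\delta\|x-\bar x^{k+1}\|_1 .$$

The first claim follows by induction.

For rational data, the vertices $\mu^k$ have polynomially bounded bit size. After clearing denominators, Lemma 2.1 therefore gives $\Gamma$ and $\theta$ of polynomial bit size without running (2.2). Cramer's rule bounds the scaling factor in the same way. □

## 3 The Worst-Case Number of Linear Programs

Let $T(n,m)$ be the largest length of a run on a regular $n\times m$ instance. Appending zero rows or columns shows that $T$ is nondecreasing in both arguments.

We start with two polyhedral upper bounds on $t^2-u^2$. The first uses many positive parts and few variables. The second uses many variables and few equations. Fix an integer $b\ge2$, and let $o_i\in\{0,1\}$ be the parity of $i$. For $h>0$ put

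$$\tau_i(u)=\begin{cases}ih+u,& i\text{ even},\\ (i+1)h-u,& i\text{ odd},\end{cases}\qquad \psi_h(t,u)=2h\sum_{i=0}^{b-1}(t-\tau_i(u))^+ .$$

**Lemma 3.1.** (i) *If $t\in[0,bh]$ and $u\in[0,h]$, then $\psi_h(t,u)\ge t^2-u^2$. Equality holds exactly when $u=\operatorname{dist}(t,2h\mathbb Z)$.*

(ii) *Let $(\mu_0,\dots,\mu_b)$ be a probability vector, $t=h\sum_i i\mu_i$ and $u=h\sum_i o_i\mu_i$. Then $h^2\sum_i(i^2-o_i)\mu_i\ge t^2-u^2$. Equality holds exactly when $\mu$ is supported on two consecutive indices. In that case $t$ determines $\mu$, and $u=\operatorname{dist}(t,2h\mathbb Z)$.*

*Proof.* (i) The points $\tau_{-1}\le\tau_0\le\dots\le\tau_b$ span an interval containing $[0,bh]$, and $\tau_{i-1}+\tau_i=2ih$. On $[\tau_{i-1},\tau_i]$ the slope of $\psi_h(\cdot,u)$ is $2ih$, which is the slope of the chord of $t^2$. Both $\psi_h$ and $t^2-u^2$ vanish at $\tau_{-1}=-u$. Thus on this interval

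$$\psi_h(t,u)-(t^2-u^2)=(t-\tau_{i-1})(\tau_i-t)\ge0 .$$

Equality means that $t\equiv\pm u\pmod{2h}$.

(ii) The difference of the two sides is a difference of two variances, namely

$$h^2\sum_{i<j}\mu_i\mu_j\big[(i-j)^2-(o_i-o_j)^2\big].$$

The bracket is zero for $j=i+1$ and positive otherwise. Finally, $\operatorname{dist}(t,2h\mathbb Z)$ is the linear interpolant of the points $(ih,o_ih)$. □

Let $d\ge1$, $N=b^d$, $h_j=b^{d-j}$ and $t_{d+1}=\frac12$. We define two counters. In both, $R=t_1+\frac12$.

The *box counter* has variables $t_1\in[0,N-\frac12]$ and $t_j\in[0,bh_j]$ for $2\le j\le d$. Its cost is

$$G=\sum_{j=1}^d\psi_{h_j}(t_j,t_{j+1})+\tfrac12-t_1 .$$

The *simplex counter* has variables $\mu_{ji}\ge0$, where $j\in[d]$ and $0\le i\le b$. With the abbreviation $t_j=h_j\sum_i i\mu_{ji}$, its $2d$ equations and its cost are

$$\sum_i\mu_{ji}=1,\qquad h_j\sum_i o_i\mu_{ji}=t_{j+1},\qquad G=\sum_{j,i}h_j^2(i^2-o_i)\mu_{ji}+\tfrac12-t_1 .$$

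**Lemma 3.2.** *In either counter $G\ge0$, and there are feasible points $w^1,\dots,w^N$ with $R(w^k)=k$ and the following property. For $0\le k\le N$, the unique minimizer of $G-2kR$ is $w^{\min\{k+1,N\}}$.*

*Proof.* Summing Lemma 3.1 over $j$ gives

$$G\ge t_1^2-\tfrac14+\tfrac12-t_1=(R-1)^2 .$$

Equality forces $t_{j+1}=\operatorname{dist}(t_j,2h_j\mathbb Z)$ for all $j$, and then $t_1$ determines the whole point. Start this recursion at $t_1=k-\frac12$ with $k\in[N]$. All its terms lie in $\mathbb Z+\frac12$, and the last lies in $[0,1]$, so the last equals $\frac12$. Hence there is exactly one feasible point $w^k$ with $R=k$ and $G=(R-1)^2$. Now

$$G-2kR\ge(R-k-1)^2-k^2-2k,$$

which proves the claim for $k<N$. It also proves it for $k=N$, provided $R\le N$ on the feasible set.

For the box counter, $R\le N$ holds by definition. For the simplex counter, $i\ge o_i$ gives $t_j\ge t_{j+1}$. Likewise $b-i\ge o_{b-i}$ gives $bh_j-t_j\ge\min\{t_{j+1},h_j-t_{j+1}\}$. Backward induction yields $\frac12\le t_j\le bh_j-\frac12$, so $R\le N$. □

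**Theorem 3.3.** *For all $\lambda>0$ and $\gamma\in(0,1]$, and integers $b\ge2$ and $d\ge1$:*

(i) $T(n,m)\le\binom{n+m}{m}$;

(ii) *$T(n,m)\ge b^m$ if $m\ge2$ and $n\ge m(b+2)+1$;*

(iii) *$T(n,m)\ge b^d$ if $n\ge2d+4$ and $m\ge d(b+1)+4$.*

*Consequently $T(n,m)=\Theta(n^m)$ for each fixed $m\ge2$, and $T(n,m)\ge\binom{n+m}{m}^{1/48}$ for $n,m\ge16$.*

*Proof.* (i) If $x^{k+1}\ne x^k$, uniqueness gives

$$F(x^{k+1})\le g(x^{k+1})-\lambda\gamma\langle v(x^k),x^{k+1}\rangle<g(x^k)-\lambda\gamma\langle v(x^k),x^k\rangle=F(x^k).$$

So the iterates are distinct until termination. A unique minimizer of a subproblem satisfies $m$ linearly independent equations among $(Ax)_i=y_i$ and $x_j=0$. Otherwise the objective would be affine on a short segment centred at it. There are at most $\binom{n+m}{m}$ such points.

(ii) Use the box counter with $d=m$. Choose $\Gamma$ so that (2.1) holds for all the problems in Lemma 3.2, and put $\Psi=G+\Gamma\operatorname{viol}$. Set $\rho'=\lambda\gamma\varepsilon^2/2$ and make the invertible affine substitution

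$$x(t)=\big(\varepsilon R(t),\ \varepsilon^3t_2,\ \dots,\ \varepsilon^3t_{m-1},\ 1+\varepsilon^3t_m\big).$$

Since $s^+=(|s|+s)/2$, the function $\rho'\Psi-\lambda\mathbf 1^Tx$ is a sum of $m(b+2)$ absolute values of affine functions of $x$, plus one affine function $\ell$. Add a constant to $\ell$ so that it is positive on the box. Take these absolute values, together with $|\ell|$, as the $m(b+2)+1$ terms of $\|y-Ax\|_1$. Then

$$g(x(t))\ge\rho'\Psi(t)+\text{const},$$

with equality on the box. Moreover,

$$\lambda\gamma\langle v(x(w^k)),x(t)\rangle=\text{const}+\rho'\big(2kR(t)+\langle\zeta^k,t\rangle\big),$$

where $\zeta^k\to0$ as $\varepsilon\to0$. The first subproblem corresponds to $k=0$ and $\zeta^0=0$. For small $\varepsilon$, Lemmas 2.1 and 3.2 show that the instance is regular and that $x^k=x(w^k)$ for $k\in[N]$.

(iii) By Lemma 3.2, the simplex counter is a scheme with $q=d(b+1)$, $r=2d$ and $p=1$. Apply Corollary 2.4.

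Parts (i) and (ii) give the order $n^m$. For the last claim, let $s=\min\{n,m\}\ge16$ and $l=\max\{n,m\}$. Put $d=\lfloor s/8\rfloor\ge s/16$ and $b=\lceil2l/s\rceil$. Apply (iii) if $m\ge n$, and apply (ii) with $d$ columns otherwise. In both cases $T(n,m)\ge(2l/s)^{s/16}$, whereas $\binom{n+m}{m}\le(2el/s)^s\le(2l/s)^{3s}$. □

**Remark 3.4.** Lemma 2.3 is a statement about the affine space $\mathcal X$. So (iii) also holds for the DC algorithm applied to $\min\{\|x\|_1-\gamma\|x\|_2:Ax=y\}$, including the case $\gamma=1$ of [18].

## 4 A Lower Bound under the Statistical Assumptions

We recall the assumptions of [12, Theorem 3.6] for unit weights and $\kappa=2$. Fix $\gamma\in(0,1)$ and $c>1/(1-\gamma)$, and let $\lambda=2c\sqrt{n\log m}$ with $m>3\sqrt2$. The columns of $A$ have norm $\sqrt n$. The noise is i.i.d. with median zero and no atom at zero, and for some $a>0$,

$$\max\{\mathbb P(z_i\ge s),\ \mathbb P(z_i\le-s)\}\le\frac1{2+as}\qquad(s\ge0). \tag{4.1}$$

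Let $\lambda_j^l$ and $\lambda_j^u$ be the least and greatest values of $\|Ah\|_2^2/n$ over $j$-sparse unit vectors. Let $\theta_{2,4}$ be the greatest value of $|\langle Ah,Ah'\rangle|/n$ over disjointly supported unit vectors that are 2-sparse and 4-sparse, respectively. With $\bar c=(c-1-c\gamma)/(c+1+c\gamma)$, define

$$K_4^l=\inf\Big\{\frac{\|Ah\|_1}{n\|h_S\|_2}:\ h\ne0,\ |S|\le4,\ \|h_S\|_1\ge\bar c\|h_{S^c}\|_1\Big\}.$$

Conditions (3.5) and (3.6) of [12] have the following form, with constants independent of $n$ and $m$:

$$\lambda_4^l>C_1\theta_{2,4}, \tag{4.2}$$

$$K_4^l>\big(C_2+C_3\sqrt{\lambda_2^u}\big)\sqrt{\log m/n}. \tag{4.3}$$

**Lemma 4.1.** *Suppose that the columns of $A$ have norm $\sqrt n$ and that the coherence $\nu=\max_{i\ne j}|\langle A_i,A_j\rangle|/n$ tends to zero. Then (4.2) holds for large $n$. If also $\Lambda=\max_{i,j}|A_{ij}|=o(\sqrt{n/\log m})$, then (4.3) holds for large $n$.*

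*Proof.* We have $\lambda_4^l\ge1-3\nu$, $\lambda_2^u\le1+\nu$ and $\theta_{2,4}\le3\nu$, which gives (4.2). A vector in the definition of $K_4^l$ satisfies $\|h\|_1\le4(1+1/\bar c)\|h\|_\infty$. So for large $n$,

$$\Lambda\|Ah\|_1\ge\|A^TAh\|_\infty\ge n(\|h\|_\infty-\nu\|h\|_1)\ge\tfrac n2\|h\|_\infty\ge\tfrac n4\|h_S\|_2 .$$

Hence $K_4^l\ge1/(4\Lambda)$. □

We use the symmetric noise law defined by

$$\mathbb P(|z_i|\le s)=\frac1{\log(e/s)}\qquad(0<s\le1). \tag{4.4}$$

It has a density and does not depend on $n$. Since $1/\log(e/s)\ge s$, it satisfies (4.1) with $a=2$.

**Theorem 4.2.** *Fix $\gamma\in(0,1)$ and $c>1/(1-\gamma)$. Let $m=n^2$, $\lambda=2c\sqrt{n\log m}$ and $x^*=(1/n,1,0,\dots,0)$. In each case below there are deterministic $n\times m$ designs, with column norms $\sqrt n$ and coherence tending to zero, such that with probability tending to one every run of (1.2) has length at least $2^{\lfloor n^{1/9}\rfloor}$.*

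(a) *The data are $y=Ax^*+z$ with i.i.d. noise of law (4.4). The designs satisfy (4.2) and (4.3) for large $n$, so all assumptions of [12, Theorem 3.6] hold.*

(b) *The data are $y=A(M_nx^*)+z$ with $M_n$ sufficiently large. The noise is i.i.d. from any fixed symmetric law without an atom at zero. The designs satisfy (4.2) for large $n$, and each of the counted steps has Euclidean length at least one.*

*Proof.* We prove (a) in four steps and then describe the changes for (b). Throughout, $n$ is large.

*Step 1: the ideal run.* Take the simplex counter with $b=2$ and $d=\lfloor n^{1/9}\rfloor$, and apply Lemma 2.3 with $D=d$. The counter has $3d$ variables, and its linear coefficients are integers of size $2^{O(d)}$. By Lemma 2.1 we may take $Z=2^{O(d^2)}$. We can therefore choose $\varepsilon$ so that

$$\log(1/\delta)=O(d^2),\qquad \|\xi(\mu)\|_1\le\frac1{8n}\quad(\mu\in\mathcal P).$$

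Prepend to $x(\mu)$ a zero coordinate, numbered $0$. Then $\mathcal X\subset\{x_0=0,\ x_1=1\}\subset\mathbb R^{m_0}$, where $m_0=3d^2+3d+2$. We regard $x^*=e_0/n+e_1$ as a vector of $\mathbb R^{m_0}$. Let $V=\operatorname{span}(\mathcal X-x^*)$. This space is spanned by $\bar x^1-x^*$ and the directions of $\mathcal X$, so

$$\mathcal X=(x^*+V)\cap\{x_0=0\}. \tag{4.5}$$

*Step 2: the design.* Let $\Pi$ be the orthogonal projector onto $V$. Vectors in $V$ vanish at coordinate 1 and are constant on each block of $d$ coordinates. Hence $\Pi e_1=0$, and on each block $\Pi_{jj}$ is constant and at most $1/d$. It follows that $|\Pi_{ij}|\le\sqrt{\Pi_{ii}\Pi_{jj}}\le d^{-1/2}$ for $i\ne j$.

Let $Y$ be the block diagonal matrix that is zero on coordinates 0 and 1 and equals

$$\frac{\Pi_{jj}}{1-1/d}\Big(I-\frac{\mathbf 1\mathbf 1^T}d\Big)$$

on the block containing $j$. Then $Y\succeq0$ and $YV=0$. Put $E=(I-\Pi+Y)^{1/2}$. The matrix $E^TE$ has diagonal $(1-\Pi_{00},1,\dots,1)$, and its other entries are at most $2d^{-1/2}$ in absolute value. Also

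$$EV=0,\qquad \|Eh\|_1\ge\|(I-\Pi)h\|_2\ge\operatorname{dist}(h,V)/\sqrt{m_0}. \tag{4.6}$$

Let $L=\lfloor n/(2m_0)\rfloor$ and $L_0=\lceil\log^2n\rceil$. The design has three groups of rows.

- Group I contains $L$ copies of each row of $\sqrt{n/L}\,E$.
- Group II contains $L_0$ copies of $\alpha e_0^T$, where $\alpha=\sqrt{n\Pi_{00}/L_0}$.
- Group III consists of the remaining $n_1\ge n/3$ rows. It has entries $\pm\sqrt{n/n_1}$ in the last $m-m_0$ columns.

All other entries are zero. Choose the signs in Group III so that its columns have coherence at most $n^{-1/4}$. Random signs achieve this with positive probability, by Hoeffding's inequality [7] and a union bound.

All columns now have norm $\sqrt n$, the coherence tends to zero, and $\Lambda=O(\sqrt n/\log n)$. Lemma 4.1 gives (4.2) and (4.3).

*Step 3: three events of probability tending to one.* Put $s=\delta^2/n$ and $p_s=\mathbb P(|z_i|\le s)$. By (4.4), $p_s=\Omega(d^{-2})$.

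Consider the $L$ copies of one row in Group I, and let $\varphi(u)=\sum_i(|z_i-u|-|z_i|)$, summed over these copies. The right derivative of $\varphi$ at $s$ is a sum of $L$ independent signs and has mean $Lp_s$. The left derivative at $-s$ has mean $-Lp_s$. By Hoeffding's inequality, these derivatives are at least $Lp_s/2$ and at most $-Lp_s/2$ for all $m_0$ rows, except with probability

$$2m_0\exp(-Lp_s^2/8)=o(1).$$

Here we used $Lp_s^2=\Omega(n^{1/3})$. As $\varphi$ is convex and $L$-Lipschitz, we then have $\varphi(u)\ge\frac12Lp_s|u|-2Ls$ for all $u$. Moreover $\frac12p_s\sqrt{nL/m_0}=\Omega(n^{5/9})$, which exceeds $6\lambda$. By (4.6), the loss $\mathcal L_{\rm I}$ of Group I therefore satisfies

$$\mathcal L_{\rm I}(x)\ge\mathcal L_{\rm I}(x^*)+6\lambda\operatorname{dist}(x,x^*+V)-\delta^2, \tag{4.7}$$

and it is constant on $x^*+V$.

The loss of Group II is $\mathcal L_{\rm II}(x_0)=\sum_i|z_i+\alpha/n-\alpha x_0|$. Its derivative at $0$ has variance at most $\alpha^2L_0\le n$. Since $\alpha/n\le n^{-1/2}$, the mean of this derivative has absolute value

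$$\alpha L_0\,\mathbb P(|z_i|\le\alpha/n)\le2\sqrt{nL_0}/\log n=O(\sqrt n).$$

Now $\lambda/\sqrt n\to\infty$. By Chebyshev's inequality and convexity, with probability tending to one,

$$\mathcal L_{\rm II}(x_0)\ge\mathcal L_{\rm II}(0)-\lambda|x_0|/8\qquad(x_0\in\mathbb R). \tag{4.8}$$

Finally, $|\sum_iA_{ij}\operatorname{sgn}z_i|<\lambda$ for each of the last $m-m_0$ columns, except with probability $2m^{1-2c^2}=o(1)$. Every subproblem separates into the first $m_0$ coordinates and the rest. By induction, the last $m-m_0$ coordinates then stay zero, and we discard them.

*Step 4: every run follows the ideal run.* On these events we prove by induction that

$$\|x^k-\bar x^k\|_1\le\delta/2 . \tag{4.9}$$

For $k=0$ both points are zero. Assume (4.9) and put $v=v(x^k)$. Since $\|\bar x^k\|_2\ge1$ for $k\ge1$, we have $\|v-v(\bar x^k)\|_\infty\le\delta$. In particular $|v_0|\le\delta\le1/8$. Let $J$ be the objective of the next subproblem.

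Given $x$, let $x''$ be a nearest point of $x^*+V$, at distance $\eta$. Put $x'=x''+nx_0''(\bar x^1-x^*)$. By (4.5), $x'\in\mathcal X$. By the choice of $\varepsilon$,

$$\sum_{j\ne0}|x_j-x_j'|\le\eta+|x_0''|/8\le2\eta+|x_0|/8 .$$

We now use (4.7), (4.8), and the fact that the linearized penalty is $2\lambda$-Lipschitz:

$$\begin{aligned}J(x)-J(x')&\ge6\lambda\eta-\delta^2-\tfrac18\lambda|x_0|+\tfrac78\lambda|x_0|-2\lambda\big(2\eta+\tfrac18|x_0|\big)\\&=\lambda\big(2\eta+\tfrac12|x_0|\big)-\delta^2\ \ge\ \tfrac13\lambda\|x-x'\|_1-\delta^2 .\end{aligned}$$

On $\mathcal X$ both losses are constant, so $J=\text{const}+\lambda\phi_v$ there. Lemma 2.3 now gives

$$J(x)-J(\bar x^{k+1})\ge\lambda\delta\|x-\bar x^{k+1}\|_1-\delta^2 .$$

Every minimizer is thus within $\delta/\lambda\le\delta/2$ of $\bar x^{k+1}$, which proves (4.9).

For $0\le k<2^d$ we have $\|\bar x^{k+1}-\bar x^k\|_1\ge2\varepsilon^2$, while $\delta<\varepsilon^2$. Hence $\|x^{k+1}-x^k\|_1\ge\varepsilon^2$ for these $k$. This proves (a).

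For (b), take $L_0=1$. The matrix $A^TA$ on the first $m_0$ columns is unchanged, so the coherence still tends to zero and (4.2) holds. Inequality (4.8) now holds surely, because $\alpha\le\sqrt n\le\lambda/8$. Dividing $y$ by $M_n$ replaces the noise by $z/M_n$, and for large $M_n$ this gives $p_s\ge1/2$. The rest of Steps 3 and 4 is unchanged. Taking also $M_n\ge\sqrt{m_0}/\varepsilon^2$ makes each counted step at least one in Euclidean length. □

**Remark 4.3.** Part (a) concerns exact termination, that is, the index $N$ in [12, Theorem 4.4]. Its iterates $x^1,x^2,\dots$ lie within $2/n$ of $x^*$, and a fixed tolerance would stop the run early. Part (b) defeats a fixed tolerance and covers Gaussian and Cauchy noise, but it does not assert (4.3).

## 5 Early Stopping and the Complexity of the Output

We return to general deterministic data.

### 5.1 Early stopping

The next proposition turns a small late change in the iterates into a large one.

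**Proposition 5.1.** *Let $(A,y)$ be regular with iterates $x^k$, let $f$ be affine, and let $1\le K\le\infty$. Suppose that $f(x^k)\le0$ for $1\le k<K$, and that $f(x^K)=1$ if $K$ is finite. Add a variable $u$ and two rows with losses $\lambda|M-u|$ and $M^{-2}|u-Mf(x)|$.*

*For large $M$ the new instance is regular. Its iterates are $(x^k,0)$ for $k<K$, then $(x^K,M)$, and $(x^1,M)$ from then on. If $\gamma<1$, its unique global minimizer is $(x^1,M)$, whether or not $K$ is finite.*

*Proof.* Let $\theta$ be a common modulus of the finitely many original subproblems. At the point $(x^k,0)$, the new subproblem adds

$$\lambda|u|+\lambda|M-u|+M^{-2}|u-Mf(x)|$$

to the old one. The unique best $u$ is the projection of $Mf(x)$ onto $[0,M]$. What remains is $\lambda M+M^{-1}\operatorname{dist}(f(x),[0,1])$, whose Lipschitz constant is $O(1/M)$. So the minimizing $x$ is still $x^{k+1}$. This gives the iterates up to index $K$.

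Next consider the subproblem at any point $(x',u')$ with $\|x'\|_1=O(1)$ and $u'\ge M/2$. Up to a function with Lipschitz constant $O(1/M)$, its objective is

$$g(x)+\lambda|u|+\lambda|M-u|-\lambda\gamma u .$$

This has its minimum at $(x^1,M)$, with modulus $\min\{\theta,\lambda\gamma\}$. So the unique solution of the subproblem is $(x^1,M)$.

Finally, let $\gamma<1$. The new objective $\tilde F$ satisfies

$$\tilde F(x,u)\ge\lambda(1-\gamma)(M+\|x\|_1)+\lambda\gamma|M-u|,\qquad \tilde F(x^1,M)\le\lambda(1-\gamma)M+O(1). \tag{5.1}$$

Thus global minimizers exist, and they have $\|x\|_1=O(1)$ and $u=M+O(1)$. A global minimizer solves its own subproblem, because the subproblem objective majorizes $\tilde F$ and agrees with it at that point. By the previous paragraph it equals $(x^1,M)$. □

For $\gamma<1$ we always have $(1-\gamma)g\le F\le g$. Since $x^1$ minimizes $g$, it follows that $F(x^1)\le(1-\gamma)^{-1}\min F$. The next result shows that this factor can persist for almost the whole run.

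**Corollary 5.2.** *Let $\gamma<1$ and $\eta>0$. Take an instance constructed in Theorem 3.3(ii) or (iii), of length $N$. After adding two rows and one column, the algorithm ends at the unique global minimizer $\hat x$, but*

$$\|x^k-\hat x\|_2\ge(1-\eta)\|\hat x\|_2,\qquad F(x^k)\ge\frac{1-\eta}{1-\gamma}F(\hat x)\qquad(k<N).$$

*Proof.* Apply Proposition 5.1 with $f=R-N+1$, which is an affine function of $x$. The iterates before index $N$ have $u=0$, so their objective is at least $\lambda M$. Use (5.1) and take $M$ large. □

### 5.2 Predicting the output

We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete [15]. The construction uses rapidly decreasing weights to make a symmetric network act like a directed one. This is a standard device for threshold networks; compare [5, 10]. Here the weight matrix must also be a Gram matrix.

**Lemma 5.3.** *From a formula $\mathsf Q_1u_1\cdots\mathsf Q_du_d\,\Phi(u)$ one can compute in polynomial time a rational scheme with a distinguished coordinate. Along (2.2) this coordinate takes values in $\{0,1\}$, and it takes the value 1 at some step if and only if the formula is true.*

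*Proof.* *Step 1: a walk on assignments.* If $\Phi(u)$ is false, the *pivot* of $u\in\{0,1\}^d$ is the largest existential index $i$ with $u_i=0$. If $\Phi(u)$ is true, it is the largest universal index $i$ with $u_i=0$. The *successor* of $u$ sets the pivot to 1 and all later entries to 0.

Start at $u=0$ and take successors until there is no pivot. This is depth-first evaluation of the formula, in which the branch $u_i=1$ is visited only if the branch $u_i=0$ does not settle $\mathsf Q_i$. Indeed, by induction on the height of a subtree, the value of $\Phi$ at the last leaf visited in it is the value of that subtree. So the final value of $\Phi$ is the value of the formula.

Build a polynomial size circuit of AND and NOT gates with outputs $\chi_1,\dots,\chi_{d+1}$. For $i\le d$, the output $\chi_i$ says that the pivot is $i$. The output $\chi_{d+1}$ says that there is no pivot and $\Phi(u)$ is true. Choose $L$ so that the depth is at most $L-2$. Whenever a gate has value 1 at $u=0$, we store its complement instead.

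*Step 2: a network.* We use binary units that are updated simultaneously. They are the *chains* $a_{i,0},\dots,a_{i,L}$ for $i\in[d]$, the gates, and the *triggers* $s_1,\dots,s_{d+1}$. The circuit reads $u_i=a_{i,1}$. Put $P_i=\sum_{j<i}(a_{j,1}-a_{j,L})$. With $[\,\cdot\,]$ denoting a truth value, the other update rules are

$$a_{i,0}\leftarrow[P_i=0\text{ and }a_{i,0}+a_{i,1}+s_i\ge1],$$

$$a_{i,l}\leftarrow[a_{i,l-1}-P_i>\tfrac12]\quad(l\ge1),\qquad s_i\leftarrow[\chi_i-P_{d+1}>\tfrac12].$$

Call a state *ready for $u$* if every entry of chain $i$ equals $u_i$, the gates are correct for $u$, and all triggers are zero. The zero state is ready for $u=0$. Suppose that the state at time 0 is ready for $u$, and that $u$ has pivot $i$.

- The units $s_i$, $a_{i,0}$ and $a_{i,1}$ turn on at times 1, 2 and 3. Nothing else changes up to time 3.
- The unit $a_{i,l}$ turns on at time $l+2$. From time 3 to time $L+1$ we have $P_j=0$ for $j\le i$ and $P_j=1$ for $j>i$.
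- Hence all later chains and all triggers are zero from time 4 to time $L+2$.
- The circuit reads the successor of $u$ from time 4 on, so its gates are correct by time $L+2$.

Thus the state at time $L+2$ is ready for the successor. If $u$ has no pivot, then $s_{d+1}$ becomes $\Phi(u)$ and the state stays fixed. Throughout the run $P_i\in\{0,1\}$, and $s_{d+1}$ turns on exactly when the formula is true.

*Step 3: a scheme.* List the units as $w_1,\dots,w_q$: first the chains in order, then the gates in topological order, then the triggers. Every unit $w_j$ other than the $a_{i,0}$ has a rule of the form

$$w_j\leftarrow\Big[\sum_{l<j}c_{jl}w_l>\vartheta_j\Big],\qquad c_{jl}\in\{0,\pm1\},\quad\vartheta_j\in\mathbb Z+\tfrac12 .$$

For $i\le d$, add the term $a_{i,0}/8$ to the sum for $s_i$. This changes no rule, and every sum stays at least $3/8$ away from its threshold. For $w_j=a_{i,0}$, define the coefficients by $\sum_{l<j}c_{jl}w_l=-P_i$.

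Let $B=4q$ and $\sigma_j=B^{-4j}$. Let $R$ be the linear map with one component $B^{-2j}(Bw_l+c_{jl}w_j/B)$ for each pair $l<j$ with $c_{jl}\ne0$. Then $Q=R^TR$ satisfies $Q_{jl}=\sigma_jc_{jl}$ for $l<j$, and $0\le Q_{jj}\le q\sigma_j/B^2$. Hence

$$(Qw)_j=\sigma_j\sum_{l<j}c_{jl}w_l+\Big(Q_{jj}w_j+\sum_{l>j}\sigma_lc_{lj}w_l\Big).$$

For binary $w$, the term in parentheses has absolute value at most $2q\sigma_j/B^2\le\sigma_j/8$.

We choose thresholds $\beta_j$ so that, on the states of the run, every rule reads $w_j\leftarrow[(Qw)_j>\beta_j]$ and equality never occurs. For units other than the $a_{i,0}$, take $\beta_j=\sigma_j\vartheta_j$. If $w_j=a_{i,0}$ and $w_l=s_i$, take $\beta_j=\sigma_l/16$. When $P_i=1$ we have $(Qw)_j<0$. When $P_i=0$ we have

$$(Qw)_j=Q_{jj}a_{i,0}+\sigma_{j+1}a_{i,1}+\sigma_ls_i/8 .$$

All three coefficients are at least $\sigma_l/8$, because $Q_{jj}\ge B^2\sigma_{j+1}$. So the rule for $a_{i,0}$ is reproduced as well.

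The state after $w^k$ is therefore the unique minimizer of $2\langle\beta,w\rangle-2\langle Rw^k,Rw\rangle$ on $[0,1]^q$. Put $\mu=(w,\mathbf 1-w)$ and $G=2\langle\beta,w\rangle+2\|\beta\|_1$. Since $Rw^0=0$, this is a scheme. Its distinguished coordinate is $s_{d+1}$. □

**Theorem 5.4.** *Fix rational $\lambda>0$ and $\gamma\in(0,1]$. For regular instances with rational data, let $x^{\rm out}$ be the final iterate of (1.2).*

(i) *Deciding whether a given coordinate of $x^{\rm out}$ is nonzero is PSPACE-complete.*

(ii) *Computing a vector $\tilde x$ with $\|\tilde x-x^{\rm out}\|_2\le\frac12\|x^{\rm out}\|_2$ is PSPACE-hard.*

(iii) *If $\gamma<1$, deciding whether $x^{\rm out}$ is a global minimizer of (1.1) is PSPACE-hard.*

*Proof.* Each iterate is one of the points counted in Theorem 3.3(i), so it has polynomial bit size. The next iterate can be found by enumerating these points. Their subproblem values have the form $r_1+r_2/\|x^k\|_2$ with rational $r_1,r_2$ (and are rational if $x^k=0$), so they can be compared exactly. Hence the run can be carried out in polynomial space.

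For hardness, apply Corollary 2.4 to the scheme of Lemma 5.3. Then apply Proposition 5.1 with $f=s_{d+1}$, which is $\varepsilon^{-3}$ times a coordinate of $x$. The conditions on $M$ in that proof only involve the modulus, the coefficients of $f$, the value $g(x^1)$ and the norms of the iterates. So some $M>6$ of polynomial bit size suffices.

If the formula is true, the last coordinate of $x^{\rm out}$ is $M$, and for $\gamma<1$ the output is the global minimizer. If the formula is false, the last coordinate is zero, $\|x^{\rm out}\|_2\le2$, and for $\gamma<1$ the output is not a global minimizer. A vector $\tilde x$ as in (ii) has norm greater than 3 in the first case and at most 3 in the second. □

## 6 Conclusions

The vertex count behind the finite termination theorem of [12] has the right order for a fixed number of variables, and its logarithm has the right order whenever $n,m\ge16$. The assumptions of the estimation error bound in [12] do not imply exact termination in polynomially many steps, even with high probability. For general data, no polynomial time method approximates the output within relative error $1/2$ unless $\mathrm P=\mathrm{PSPACE}$. Our examples use widely separated numerical scales, so they do not conflict with the short runs seen in the experiments of [12].

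Two questions remain open. For fixed $n\ge6$ and $m\to\infty$, Theorem 3.3 places the exponent of $m$ between $\lfloor n/2\rfloor-2$ and $n$, and we do not know its exact value. We also do not know whether (4.1)–(4.3), together with a bounded noise density, imply a polynomial number of iterations with high probability.
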